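\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\U{\mathcal U}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\V{\mathcal V}
\def\Sol{\mathcal S}
\def\Nb{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\keywords{Fractional Laplacian, bilinear optimal control, Tikhonov regularization, quantization, point sources, nonuniqueness}

\begin{document}
\title[Cost quantization for large bilinear controls]{Cost quantization for large bilinear controls of a nonnegative fractional diffusion in dimension $N>2s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear control of the fractional heat equation of order $0<s<1$ in a bounded $C^{1,1}$ domain of $\R^N$, with a nonzero nonnegative initial state, a terminal tracking cost, the Tikhonov term $\frac\alpha2\|v\|_{L^2}^2$ and the constraint $m\le v\le M$, where $m\le0$ is fixed. We ask what the optimal controls look like when $\alpha$ and $M$ are both large. For $N>2s$ we show that the quadratic cost is quantized. The quantum is $e_M=\kappa\frac N{2s}M^{1-N/(2s)}\log M$, where $\kappa$ is twice the mass of a soliton of a saturated cubic fractional Schr\"odinger equation. If $M\to\infty$ and $\alpha e_M/2\to\beta\in(0,\infty)$, the problem converges to one with finitely many additive point sources, each of which costs $\beta$ whatever its strength. Along subsequences, the optimal controls concentrate at these points with a soliton profile. If moreover the adjoint state of the zero control is negative somewhere in the control region, the first bound $M\ge 1$ at which uniqueness fails is asymptotic to an explicit multiple of $(\alpha\log\alpha)^{2s/(N-2s)}$ as $\alpha\to\infty$. For $N\le2s$ and $\alpha$ large, uniqueness holds for all $M\ge1$.
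\end{abstract}
\maketitle

\section{Introduction}
Fix $0<s<1$, $T>0$, a bounded domain $\Omega\subset\R^N$ of class $C^{1,1}$ and a nonempty open set $\omega\subset\Omega$, possibly equal to $\Omega$. Put $\omega_T:=\omega\times(0,T)$. For $\alpha>0$ and $M\ge1$ we study the problem
\begin{equation}\label{pb}
\min_{v\in\U_M}J_\alpha(v):=\frac12\|\rho(T)-\rho^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2,
\end{equation}
where the state $\rho=G(v)$ solves
\begin{equation}\label{state}
\left\{\begin{array}{rlll}
\rho_t+(-\Delta)^s\rho&=v\rho\chi_\omega&\text{in}&Q:=\Omega\times(0,T),\\
\rho&=0&\text{in}&(\R^N\setminus\Omega)\times(0,T),\\
\rho(0)&=\rho^0&\text{in}&\Omega,
\end{array}\right.
\end{equation}
and $\U_M:=\{v\in L^\infty(\omega_T):m\le v\le M\}$. Only $\alpha$ and $M$ will vary. The other data are fixed and satisfy
\begin{equation}\label{data}
m\le0,\qquad \rho^0,\rho^d\in L^\infty(\Omega),\qquad\rho^0\ge0,\qquad\rho^0\not\equiv0.
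\end{equation}
By an optimal control we always mean a global minimizer.

This problem is due to Mophou, Kenne and Warma \cite{MKW}, who obtained existence together with first and second order optimality conditions. They observe that uniqueness calls for further hypotheses, for instance on $\alpha$, and that there is a two-norm discrepancy between $L^2$ and $L^\infty$. Their constants grow exponentially with $M$, so a contraction argument based on them gives uniqueness when $M\le c\log\alpha$. We ask what happens beyond this range. \emph{A large $\alpha$ forces the control to be small in $L^2$, while a large $M$ allows it to be large in $L^\infty$. What does an optimal control do when both parameters are large?}

For additive controls of semilinear parabolic equations, Casas and Wachsmuth \cite{CW} showed that minimizers are bounded even when no bound is imposed. For bilinear problems, uniqueness is known for a short horizon \cite{BLY}, for a small initial state \cite{AB}, and for large $\alpha$ \cite{BS}. Recently El Mezegueldy and Dardour \cite{ED} found a threshold on $\alpha$ that is independent of the control bounds, for stable systems steered to zero by a scalar control with an additional $L^1$ cost. In the opposite direction, Pighin \cite{Pi} and Christof and Hafemeyer \cite{CH} proved that nonlinear tracking problems have several minimizers for suitably chosen targets. The elliptic counterpart of \eqref{pb} is treated in \cite{BFOQ}. Sparse controls and point sources are usually obtained from a nonsmooth cost \cite{CCK} or are built into the model \cite{OS}. We know of no earlier work in which a quadratic cost produces a penalty on the number of point sources.

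Set $\gamma:=N/(2s)$. For $N>2s$, that is $\gamma>1$, the relevant scale is
\begin{equation}\label{quantum}
e_M:=\kappa\gamma M^{1-\gamma}\log M,
\end{equation}
where $\kappa=\kappa(N,s)$ is defined in \eqref{kappa}. Under the assumptions above, and for $N>2s$ unless we say otherwise, our results are the following.
\begin{itemize}
\item Controls in $\U_M$ with $\|v\|_{L^2}^2=O(e_M)$ and with final states bounded in $L^2$ act, along subsequences $M\to\infty$, as finitely many point sources. Every source uses at least $(1-o(1))e_M$ of $\|v\|^2_{L^2}$ (Theorem \ref{thmQ}), and $(1+o(1))e_M$ is enough for a source of any given strength (Proposition \ref{propR}).
\item If $M\to\infty$ and $\alpha e_M/2\to\beta\in(0,\infty)$, then
\[
\min_{\U_M}J_\alpha\longrightarrow\min_{k\ge0}\,(F_k+\beta k),
\]
where $F_k$ is the least tracking error achievable with $k$ nonnegative point sources. Along subsequences, optimal controls split into bursts located at optimal source points. The profile of a burst is $\min(1,\psi^2)$, where $\psi$ is a soliton of a saturated cubic equation (Theorem \ref{thmL}).
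\item Let $\Lambda$ be the explicit number \eqref{Lambda}. It is positive exactly when the adjoint state of the zero control is negative somewhere in $\omega_T$. In that case the first $M$ at which \eqref{pb} has two optimal controls satisfies
\[
M_\alpha\sim\Big(\frac{N\kappa}{(N-2s)\Lambda}\,\alpha\log\alpha\Big)^{2s/(N-2s)}\qquad(\alpha\to\infty).
\]
For $N\le2s$ and $\alpha$ large there is no such $M$ (Theorem \ref{thmU}).
\item For large $\alpha$, uniqueness fails again near every change in the optimal number of sources. For a simple class of targets there are infinitely many such changes (Theorem \ref{thmC}).
\end{itemize}

The closest earlier analysis comes from the weak noise theory of the stochastic heat equation, where one minimizes the $L^2$ norm of a potential that produces a prescribed growth. For $s=1$ and $N=1$, Gaudreau Lamarre, Lin and Tsai \cite{GLT} bound the growth by the time integral of a ground state energy and identify a soliton as the optimal profile. We borrow this idea. See \cite{SHE} for $s=1$, $N=2$. In those dimensions no pointwise bound on the potential is needed, whereas for $N>2s$ the bound $M$ sets the scale, and $\kappa$ comes from a constrained version of Keller's problem \cite{Ke}. Our main difficulty is to show that the sources cannot share their cost, although the fractional Laplacian lets every burst feed all the others at once. For this we combine a selection of bad cells, in the spirit of the bad discs of \cite{BBH}, with Kato class perturbation arguments as in \cite{Kh,BHJ}.

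Section \ref{sec2} collects kernel estimates and studies $\kappa$. Section \ref{sec3} proves the quantization. The limit problem is derived in Section \ref{sec4} and applied to uniqueness in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
Controls and states are extended by zero. We write $\|\cdot\|_r$ for $L^r$ norms, $\|\cdot\|_{r\to r'}$ for operator norms, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $f^\pm:=\max(\pm f,0)$. The constants $c,C>0$ never depend on $\alpha$ or $M$.

\subsection{The state equation}
Here $N$ and $s$ are arbitrary. Let $\F(\phi,\phi):=\|(-\Delta)^{s/2}\phi\|_2^2$ on $H^s(\R^N)$. Let $A$ be the self-adjoint operator in $L^2(\Omega)$ obtained by restricting $\F$ to the functions that vanish outside $\Omega$. For $v\in L^\infty(\omega_T)$, let $U_v(t,\sigma)$ be the evolution operator of $z_t+Az=vz$. Its adjoint is an evolution operator for the time-reversed potential. We take the following facts from \cite{MKW}, where the weak continuity is established in the proof of the existence theorem.

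\begin{proposition}[\cite{MKW}]\label{propMKW}
For $v\in L^\infty(\omega_T)$ the state $G(v)$ is bounded and nonnegative, and $J_\alpha$ is continuous on $L^\infty(\omega_T)$. If $v_n$ is bounded in $L^\infty$ and $v_n\rightharpoonup v$ in $L^2$, then $G(v_n)(T)\rightharpoonup G(v)(T)$ in $L^2(\Omega)$. Problem \eqref{pb} has an optimal control, and every optimal control $u$ satisfies, in $\omega_T$,
\begin{equation}\label{proj}
u=\min\big(M,\max(m,-\rho q/\alpha)\big),\qquad\rho=G(u),\quad q(t)=U_u(T,t)^*(\rho(T)-\rho^d).
\end{equation}
\end{proposition}

We denote by $\bar\rho$ and $\bar q$ the state and the adjoint state of $v=0$. Put $h(x):=\dist(x,\R^N\setminus\Omega)^s$ and $\mathcal D:=\{f\in D(A):Af\in L^\infty(\Omega)\}$. Part (a) of the next theorem is \cite[Theorem 1.1]{CKS}, and part (b) is \cite[Theorem 1.2]{RS}.

\begin{theorem}\label{thmK}
{\rm(a)} The kernel $p_\Omega$ of $e^{-tA}$, which is continuous, symmetric and sub-Markovian, satisfies for $0<t\le T$ and $x,y\in\Omega$
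\[
p_\Omega(t,x,y)\asymp\min\Big(1,\frac{h(x)}{\sqrt t}\Big)\min\Big(1,\frac{h(y)}{\sqrt t}\Big)\frac{t}{(t+|x-y|^{2s})^{\gamma+1}}.
\]
{\rm(b)} There is $\theta_0>0$ such that $\|f/h\|_{C^{\theta_0}(\overline\Omega)}\le C\|Af\|_\infty$ for all $f\in\mathcal D$.
\end{theorem}

By (a), $\|e^{-tA}\|_{r\to\infty}\le Ct^{-\gamma/r}$, and $\bar\rho$ is continuous and positive in $Q$. Moreover the first eigenfunction $\xi\ge0$ of $A$, with eigenvalue $\lambda_\Omega>0$, belongs to $\mathcal D$ and satisfies $\xi\asymp h$. Testing \eqref{state} with $\xi$ gives
\begin{equation}\label{mass}
\frac{d}{dt}(\rho,\xi)=-\lambda_\Omega(\rho,\xi)+(v\rho,\xi).
\end{equation}
Let $X$ be the isotropic $2s$-stable process and $\tau_\Omega$ its exit time from $\Omega$. The Feynman--Kac formula reads
\[
U_v(t,\sigma)f(x)=\mathbb E^x\Big[e^{\int_0^{t-\sigma}v(X_r,t-r)\,dr}f(X_{t-\sigma});\ t-\sigma<\tau_\Omega\Big].
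\]
Hence, for $f\ge0$, the map $v\mapsto U_v(t,\sigma)f$ is pointwise nonnegative, nondecreasing and convex. By Jensen's inequality,
\begin{equation}\label{jensen}
|U_v(t,\sigma)f|^r\le U_{rv}(t,\sigma)|f|^r\qquad(r\ge1).
\end{equation}

The effect at time $T$ of a point source at $P=(x,t)\in\Omega\times[0,T)$ is a multiple of
\[
g_P:=p_\Omega(T-t,\cdot,x)/h(x).
\]
Dividing by $h$ allows the source to approach $\partial\Omega$.

\begin{lemma}\label{lemg}
The map $P\mapsto g_P$ extends continuously to $\overline\Omega\times[0,T)$ with values in $L^2(\Omega)$, and $g_P>0$ a.e. in $\Omega$. For $f\in\mathcal D$ the function $\zeta_f(P):=(g_P,f)$ extends continuously to $\overline Q$, with $\zeta_f(\cdot,T)=f/h$.
\end{lemma}
\begin{proof}
We have $(g_P,f)=(h^{-1}e^{-(T-t)A}f)(x)$. The map $t\mapsto Ae^{-tA}$ is continuous from $(0,\infty)$ to $\mathcal L(L^2,L^\infty)$. By Theorem \ref{thmK}(b), $t\mapsto h^{-1}e^{-tA}$ is therefore continuous with values in $\mathcal L(L^2,C^{\theta_0}(\overline\Omega))$, which gives the extension of $g_P$. Theorem \ref{thmK}(a) gives $g_P\ge c(t)h$ with $c(t)>0$.

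If $f\in\mathcal D$, then $\|Ae^{-tA}f\|_\infty\le\|Af\|_\infty$. So $h^{-1}e^{-tA}f$ stays in a compact subset of $C(\overline\Omega)$ for $0\le t\le T$. Since $e^{-tA}f$ is continuous in $L^2(\Omega)$, it follows that $h^{-1}e^{-tA}f$ is continuous in $C(\overline\Omega)$.
\end{proof}

For $P=(x,t)$ and $P'=(y,\sigma)$, let $\Gamma(P,P'):=p_\Omega(t-\sigma,x,y)$ if $t>\sigma$, and $\Gamma(P,P'):=0$ otherwise. We write $\Gamma_vf(t):=\int_0^tU_v(t,\sigma)f(\sigma)\,d\sigma$ for the solution of $z_t+Az=vz+f$, $z(0)=0$. By Duhamel's formula, $\Gamma_v$ has the kernel $\sum_{n\ge0}\Gamma^{(n)}$, where
\[
\Gamma^{(0)}=\Gamma,\qquad\Gamma^{(n+1)}(P,P')=\int_Q\Gamma(P,Z)v(Z)\Gamma^{(n)}(Z,P')\,dZ.
\]
The function $[(x,t)]:=(|t|+|x|^{2s})^{1/2}$ is subadditive on $\R^{N+1}$. We set
\[
H(P,P'):=[P-P']^{-2\gamma}\frac{h(y)}{h(y)+[P-P']},\qquad
\K(w):=\sup_{P\in\R^{N+1}}\int[P-Z]^{-2\gamma}|w(Z)|\,dZ.
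\]
Theorem \ref{thmK}(a) and the inequality $h(x)\le h(y)+[P-P']$ give
\begin{equation}\label{GH}
\Gamma\le C_0H,\qquad h(x)H(P,P')\le h(y)[P-P']^{-2\gamma}.
\end{equation}

\begin{lemma}\label{lemKato}
There is $\varepsilon_0>0$ such that every $w\in L^\infty(\omega_T)$ with $\K(w)\le\varepsilon_0$ satisfies
\[
\Gamma_w(P,P')\le2C_0H(P,P'),\qquad\|U_w(t,\sigma)\|_{r\to r}\le2\quad(1\le r\le\infty).
\]
\end{lemma}
\begin{proof}
Let $Z=(z,\tau)$, $a:=[P-Z]$, $b:=[Z-P']$ and $d:=[P-P']\le a+b$. We claim that
\[
H(P,Z)H(Z,P')\le2^{2\gamma+1}H(P,P')\,(a^{-2\gamma}+b^{-2\gamma}).
\]
If $b\ge d/2$, this follows from $H(Z,P')\le2^{2\gamma+1}H(P,P')$ and $H(P,Z)\le a^{-2\gamma}$. Otherwise $a\ge d/2$, and $h(z)\le h(y)+b$ gives
\[
H(P,Z)\le2^{2\gamma+1}d^{-2\gamma}\,\frac{h(y)+b}{h(y)+b+d}.
\]
Multiplying by $H(Z,P')=b^{-2\gamma}h(y)/(h(y)+b)$ proves the claim. By induction, $|\Gamma^{(n)}|\le C_0(2^{2\gamma+2}C_0\K(w))^nH$. This gives the first bound with $\varepsilon_0:=2^{-2\gamma-3}/C_0$.

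For bounded $f$, the bounded function $Y:=U_w(\cdot,\sigma)f$ satisfies $\|Y\|_\infty\le\|f\|_\infty+C_0\K(w)\|Y\|_\infty$. This settles $r=\infty$. Time reversal preserves $\K$, so duality gives $r=1$, and interpolation gives the other cases.
\end{proof}

\subsection{A spectral constant}
For $0\le V\in L^\infty(\R^N)$ let
\[
\lambda(V):=\sup\Big\{\int V\phi^2\,dx-\F(\phi,\phi):\ \phi\in H^s(\R^N),\ \|\phi\|_2=1\Big\}.
\]
The functional $\lambda$ is convex and nondecreasing, and $0\le\lambda(V)\le\|V\|_\infty$. The energy identity for $z_t+Az=vz$ gives
\begin{equation}\label{energy}
\|U_v(t,\sigma)\|_{2\to2}\le\exp\int_0^T\lambda(v^+(r))\,dr.
\end{equation}
The Gagliardo--Nirenberg inequality $\|\phi\|_{2+2/\gamma}^2\le C\F(\phi,\phi)^{\gamma/(\gamma+1)}$ for $\|\phi\|_2=1$, together with the inequalities of H\"older and Young, gives for all $N$ and $s$
\begin{equation}\label{keller}
\lambda(V)\le C_1\int V^{\gamma+1}dx.
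\end{equation}

From here to the end of Section \ref{sec4} we assume $N>2s$. Let $\V:=\{V\in L^2(\R^N):0\le V\le1\}$ and
\begin{equation}\label{kappa}
\kappa:=\inf\big\{\|V\|_2^2/\lambda(V):\ V\in\V,\ \lambda(V)>0\big\}.
\end{equation}
We have $\kappa\ge1/C_1$ by \eqref{keller}, and the indicator of a large ball shows that $\kappa<\infty$. Let $\Sol$ be the set of minimizers. For $f\in L^2(\R^N)$ with $0\le f\le M$ we put $f^{[M]}(x):=M^{-1}f(M^{-1/(2s)}x)$. Then $f^{[M]}\in\V$ and
\begin{equation}\label{scale}
\lambda(f)=M\lambda(f^{[M]}),\qquad\|f\|_2^2=M^{2-\gamma}\|f^{[M]}\|_2^2,\qquad\kappa\lambda(f)\le M^{\gamma-1}\|f\|_2^2.
\end{equation}

\begin{proposition}\label{propS}
Let $N>2s$. Up to translations and a subsequence, every minimizing sequence for \eqref{kappa} converges in $L^2$ to an element of $\Sol$. In particular, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
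\begin{equation}\label{stab}
\kappa\lambda(V)\le(1-c_\varepsilon)\|V\|_2^2\quad\text{if }V\in\V\text{ and }\dist_{L^2}(V,\Sol)\ge\varepsilon.
\end{equation}
Every $V\in\Sol$ has the form $V=\min(1,\psi^2)$, where $0\le\psi\in H^s(\R^N)$ and
\begin{equation}\label{soliton}
(-\Delta)^s\psi+\lambda(V)\psi=\min(1,\psi^2)\psi,\qquad\|\psi\|_2^2=\kappa/2.
\end{equation}
\end{proposition}
\begin{proof}
Let $V_n$ be minimizing and $\ell_n:=\lambda(V_n)\in(0,1]$, so that $\|V_n\|_2^2\le C\ell_n$. By Sobolev's inequality, $\lambda(W)>0$ implies $\int W^\gamma\ge c$. This applies to $W=(V_n-\ell_n/2)^+$, since $\lambda(W)\ge\ell_n/2$. Therefore
\[
c\le\int_{\{V_n>\ell_n/2\}}V_n^\gamma\le\max\{1,(\ell_n/2)^{\gamma-2}\}\|V_n\|_2^2\le C\max\{\ell_n,\ell_n^{\gamma-1}\},
\]
and we may assume that $\ell_n\to\ell>0$.

Multiplication by $V_n^{1/2}$ is compact from $H^s$ to $L^2$. Hence there is $\phi_n\ge0$ with $\|\phi_n\|_2=1$ and $(-\Delta)^s\phi_n+\ell_n\phi_n=V_n\phi_n$, and $\F(\phi_n,\phi_n)\le1$. The exponent $r:=2+2/\gamma$ is below the Sobolev exponent, and $\ell_n\le\|V_n\|_{\gamma+1}\|\phi_n\|_r^2$. Summing Sobolev's inequality over the unit cubes $Y_i$ of a grid, as in \cite{Li}, we get
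\[
c\le\|\phi_n\|_r^r\le C\sup_i\|\phi_n\|_{L^r(Y_i)}^{r-2}.
\]
After translating and extracting, we thus have $\phi_n\rightharpoonup\phi\ne0$ in $H^s$, $\phi_n\to\phi$ in $L^r_{\rm loc}$, and $V_n\rightharpoonup V\in\V$ in $L^2$. The limit equation $(-\Delta)^s\phi+\ell\phi=V\phi$ shows that $\lambda(V)\ge\ell$. Consequently
\[
\|V\|_2^2\ge\kappa\lambda(V)\ge\kappa\ell=\lim\|V_n\|_2^2\ge\|V\|_2^2.
\]
So $V\in\Sol$ and the convergence is strong. Estimate \eqref{stab} follows by contradiction.

Finally, let $V\in\Sol$ and let $\phi\ge0$ be a normalized eigenfunction for $\lambda(V)$. For all $W\in\V$ we have $\int(W\phi^2-W^2/\kappa)\le\F(\phi,\phi)$, with equality at $W=V$. Pointwise maximization gives $V=\min(1,\kappa\phi^2/2)$, and we take $\psi:=\sqrt{\kappa/2}\,\phi$.
\end{proof}

\section{Quantization of the cost}\label{sec3}
Convergence of measures means weak-$*$ convergence on the compact set $\overline{\omega_T}$. Balls of $\R^{N+1}$ are Euclidean and open.

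\begin{theorem}[\bf Every source costs one quantum]\label{thmQ}
Assume \eqref{data} and $N>2s$. Let $M_n\to\infty$, $v_n\in\U_{M_n}$ and $\rho_n:=G(v_n)$. Suppose that $\|v_n\|_2^2\le Ee_{M_n}$ and $\|\rho_n(T)\|_2\le E$ for some constant $E$. Then there are $k\ge0$, distinct points $P_1,\dots,P_k\in\overline\omega\times[0,T)$ and numbers $a_j>0$ such that, along a subsequence,
\begin{equation}\label{limQ}
hv_n\rho_n\rightharpoonup\sum_{j=1}^ka_j\delta_{P_j}\ \text{ as measures},\qquad
\rho_n(T)\rightharpoonup\bar\rho(T)+\sum_{j=1}^ka_jg_{P_j}\ \text{ in }L^2(\Omega).
\end{equation}
Moreover, every ball $B$ centered at one of the points $P_j$ satisfies
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1{e_{M_n}}\int_B(v_n^+)^2\ \ge\ \liminf_{n\to\infty}\frac1{\gamma\log M_n}\int_0^T\lambda\big((v_n^+\chi_B)(t)\big)\,dt\ \ge\ 1.
\end{equation}
\end{theorem}

We first isolate the part of the control that matters. Divide $\R^{N+1}$ into \emph{cells}, each the product of a cube of side $M^{-1/(2s)}$ and an interval of length $1/M$. Put $L:=\log M$ and $\vartheta:=\gamma+2(\gamma+1)/(\gamma-1)$. A cell $Y$ is \emph{bad} for $v$ if $\int_Yv^2>L^{-\vartheta}M^{1-\gamma}$.

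\begin{lemma}\label{lemdec}
Let $v\in\U_M$ with $\|v\|_2^2\le Ee_M$. Let $b:=v^+$ on the bad cells, $b:=0$ elsewhere, and $w:=v-b$. If $M$ is large, there are at most $CL^{\vartheta+1}$ bad cells and $\K(w)\le CL^{-1/2}$, where $C$ depends on $E$.
\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{quantum}. The function $W(x,t):=M^{-1}|w|(M^{-1/(2s)}x,t/M)$ satisfies $\K(W)=\K(w)$, $0\le W\le1$ and $\int W^2\le CL$. The cells become unit cubes, and $\int W^2\le L^{-\vartheta}$ on each of them. Indeed, this is the definition on a cell that is not bad, and on a bad cell $W\le|m|/M$.

The set $\{[Z]^2\le R\}$ has measure $cR^{\gamma+1}$. Hence
\[
\int_{[Z]^2\le R}[Z]^{-2\gamma}dZ=CR,\qquad\int_{[Z]^2>R}[Z]^{-4\gamma}dZ=CR^{1-\gamma}.
\]
Take $R:=L^{2/(\gamma-1)}$, fix $P$, and split $\int[P-Z]^{-2\gamma}W(Z)\,dZ$ into three regions. The region $[P-Z]^2\le1/L$ contributes at most $C/L$. By the Cauchy--Schwarz inequality, the region $[P-Z]^2>R$ contributes at most $C(R^{1-\gamma}L)^{1/2}=CL^{-1/2}$. The remaining region meets at most $CR^{\gamma+1}$ unit cubes, so it contributes at most $C(L^{\gamma-1}R^{\gamma+1}L^{-\vartheta})^{1/2}=CL^{-1/2}$.
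\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmQ}]
We drop the index $n$, take $n$ large, and write $v=b+w$ as in Lemma \ref{lemdec}. The first inequality in \eqref{lower} follows from \eqref{scale}. The rest of the proof has four steps.

\textbf{Step 1.} We construct the limit source. Since $\rho\ge0$ and $v\ge v^++m$, identity \eqref{mass} gives $\int_Q\xi v^+\rho\le e^{(\lambda_\Omega-m)T}(\rho(T),\xi)$. Thus
\begin{equation}\label{massb}
\int_Qhv^+\rho\le C.
\end{equation}
Next, $\rho\le\bar\rho+\Gamma_0(v^+\rho)$. Fubini's theorem, \eqref{GH} and \eqref{massb} yield
\[
\int_Qh|w|\rho\le C\|w\|_1+C_0\K(w)\int_Qhv^+\rho\longrightarrow0.
\]
Along a subsequence, $hv\rho$ and $hb\rho$ therefore converge to the same finite measure $\mu\ge0$, and $\rho(T)$ converges weakly in $L^2(\Omega)$ to some $\rho_\infty$.

\textbf{Step 2.} Let $B$ be a ball with center $P_0$ and radius $2r$ for which the last inequality of \eqref{lower} fails. Along a further subsequence we have, for some $\theta\in(0,1)$,
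\begin{equation}\label{small}
\int_0^T\lambda\big((v^+\chi_B)(t)\big)\,dt\le\theta\gamma L.
\end{equation}
In this step and the next we prove that $\mu(B_r(P_0))=0$. We begin by separating the bad cells near $P_0$ from the others.

Cut $\{r\le|P-P_0|<2r\}$ into $\lceil L^{\vartheta+2}\rceil$ concentric shells of equal width. A cell has diameter at most $CM^{-1/2}$, so it meets at most two shells. By Lemma \ref{lemdec}, some shell meets no bad cell. Write $b=b'+b''$, where $b'$ is carried by the bad cells enclosed by this shell and $b''$ by the others. Then $0\le b'\le v^+\chi_B$, and $b'=b$ in $B_r(P_0)$. If $b'(P)\ne0$ and $b''(P')\ne0$, then $[P-P']\ge c|P-P'|\ge cL^{-\vartheta-2}$.

Now write $\rho=f+z$, where
\[
f:=G(w)+\Gamma_w(b''\rho),\qquad z:=\Gamma_w(b'\rho).
\]
We have $H(P,P')\le h(y)[P-P']^{-2\gamma-1}$. So Lemma \ref{lemKato} and \eqref{massb} give
\begin{equation}\label{field}
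0\le f\le2\|\rho^0\|_\infty+CL^{(\vartheta+2)(2\gamma+1)}\int_Qhb''\rho\le L^C\quad\text{on }\{b'\ne0\}.
\end{equation}
Since $z_t+Az=wz+b'(f+z)$, we also have $z=\Gamma_{w+b'}(b'f)$.

\textbf{Step 3.} We estimate the amplification produced by $b'$. Fix $\eta\in(0,1)$ such that $\theta':=\theta+2^{\gamma+1}E\eta<1$. By convexity of $\lambda$ and by \eqref{scale} with the bound $2M$,
\[
\lambda((1+\eta)b'(t))\le\lambda(b'(t))+\eta\lambda(2b'(t))\le\lambda(b'(t))+2^{\gamma+1}\eta\kappa^{-1}M^{\gamma-1}\|b'(t)\|_2^2.
\]
Together with \eqref{energy} and \eqref{small}, this gives $\|U_{(1+\eta)b'}(t,\sigma)\|_{2\to2}\le M^{\gamma\theta'}$. The potential $w+b'$ is a convex combination of $(1+\eta)b'$ and $(1+1/\eta)w$, and Lemma \ref{lemKato} applies to the latter. By convexity of $v\mapsto U_v$,
\[
\|U_{w+b'}(t,\sigma)\|_{2\to2}\le2M^{\gamma\theta'}.
\]
Since $0\le b'\le M$ is carried by at most $L^C$ cells,
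\[
\|b'\|_1\le L^CM^{-\gamma},\qquad\int_0^T\|b'(t)\|_2\,dt\le L^CM^{-\gamma/2}.
\]
Using \eqref{field}, we obtain $\sup_t\|z(t)\|_2\le L^CM^{\gamma\theta'-\gamma/2}$, and then
\[
\int_Qb'\rho=\int_Qb'f+\int_Qb'z\le L^CM^{-\gamma}+L^CM^{-\gamma(1-\theta')}\longrightarrow0.
\]
Hence $\mu(B_r(P_0))=0$.

\textbf{Step 4.} By Steps 2 and 3, \eqref{lower} holds for every ball centered in the support of $\mu$. Taking disjoint balls, we see that this support has at most $E$ points. Thus $\mu=\sum_{j=1}^ka_j\delta_{P_j}$ with $a_j>0$ and $P_j=(x_j,t_j)\in\overline{\omega_T}$.

For $\phi\in\mathcal D$, Duhamel's formula gives $(\rho(T)-\bar\rho(T),\phi)=\int_Q\zeta_\phi hv\rho$. By Lemma \ref{lemg} we may pass to the limit:
\[
\Big(\rho_\infty-\bar\rho(T)-\sum_{t_j<T}a_jg_{P_j},\ \phi\Big)=\sum_{t_j=T}a_j(\phi/h)(x_j).
\]
The right-hand side vanishes for $\phi\in C_c^\infty(\Omega\setminus\{x_1,\dots,x_k\})$, and these functions are dense in $L^2(\Omega)$. So both sides vanish for all $\phi\in\mathcal D$. The choice $\phi=\xi$ shows that no $t_j$ equals $T$. This proves \eqref{limQ}.
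\end{proof}

The lower bound is attained, whatever the strengths of the sources.

\begin{proposition}\label{propR}
Assume \eqref{data} and $N>2s$. Let $P_1,\dots,P_k\in\overline\omega\times[0,T)$, $a_1,\dots,a_k\ge0$ and $\varepsilon>0$. For all large $M$ there is $v\in\U_M$ such that $v\ge0$ and
\[
\|v\|_2^2\le(1+\varepsilon)^2k\,e_M,\qquad\Big\|G(v)(T)-\bar\rho(T)-\sum_{j=1}^ka_jg_{P_j}\Big\|_2\le\varepsilon.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lemg} we may assume that $P_j=(x_j,t_j)\in\omega_T$, $t_1<\dots<t_k$ and $a_j>0$. By \eqref{kappa} and density, there are $V\in\V$ and $0\le\phi\in C_c^\infty(\R^N)$ with $\|\phi\|_2=1$ such that
\[
\ell:=\int V\phi^2-\F(\phi,\phi)>0,\qquad\|V\|_2^2\le(1+\varepsilon)\kappa\ell.
\]
We may take $V=0$ outside the support of $\phi$. Set
\[
V_j:=MV\big(M^{1/(2s)}(\cdot-x_j)\big),\qquad\phi_j:=M^{\gamma/2}\phi\big(M^{1/(2s)}(\cdot-x_j)\big),\qquad\tau:=\frac{(1+\varepsilon)\gamma\log M}{\ell M}.
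\]
Let $v:=\sum_jV_j(x)\chi_{(t_j,t_j+\tau_j)}(t)$, with $\tau_j\in[0,\tau]$ to be chosen, and let $\rho:=G(v)$. For large $M$ the time intervals are disjoint and $v\in\U_M$. Moreover $\|v\|_2^2\le k\tau M^{2-\gamma}\|V\|_2^2\le(1+\varepsilon)^2ke_M$.

We choose $\tau_1,\dots,\tau_k$ successively so that
\begin{equation}\label{tune}
\int_{t_j}^{t_j+\tau_j}\!\!\int_\Omega hv\rho=a_j.
\end{equation}
Suppose that this has been done up to the index $j-1$. The left-hand side of \eqref{tune} is continuous in $\tau_j$ and vanishes at $\tau_j=0$. It suffices to show that it tends to infinity with $M$ when $\tau_j=\tau$. We have $\rho(t_j)\ge\bar\rho(t_j)\ge cM^{-\gamma/2}\phi_j$, $\xi\ge cM^{-\gamma/2}\phi_j$ and $((V_j-A)\phi_j,\phi_j)=M\ell$. Jensen's inequality for the spectral measure of $V_j-A$ gives
\[
(\rho(t_j+\tau),\xi)\ge cM^{-\gamma}\big(e^{\tau(V_j-A)}\phi_j,\phi_j\big)\ge cM^{-\gamma}e^{\tau M\ell}=cM^{\varepsilon\gamma}.
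\]
On the other hand, \eqref{mass} gives
\[
(\rho(t_j+\tau),\xi)\le(\rho^0,\xi)+C\sum_{i<j}a_i+C\int_{t_j}^{t_j+\tau}\!\!\int_\Omega hv\rho.
\]
So \eqref{tune} can be achieved.

Finally, $\rho(T)-\bar\rho(T)=\int_Qg_P\,(hv\rho)(P)\,dP$, and the support of the $j$-th term of $v$ shrinks to $P_j$. By \eqref{tune} and Lemma \ref{lemg}, this integral tends to $\sum_ja_jg_{P_j}$ in $L^2(\Omega)$.
\end{proof}

\section{The limit problem and the shape of optimal controls}\label{sec4}
For an integer $k\ge0$ and $\beta>0$ we define
\begin{gather*}
F_k:=\inf\Big\{\frac12\Big\|\bar\rho(T)+\sum_{j=1}^ka_jg_{P_j}-\rho^d\Big\|_2^2:\ a_j\ge0,\ P_j\in\overline\omega\times[0,T)\Big\},\\
\Phi(\beta):=\min_{k\ge0}\,(F_k+\beta k).
\end{gather*}
Let $\Nb(\beta)$ be the set of integers that realize $\Phi(\beta)$. They do not exceed $F_0/\beta$.

\begin{theorem}[\bf The Tikhonov term counts the sources]\label{thmL}
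Assume \eqref{data} and $N>2s$. Let $M_n\to\infty$ and $\alpha_ne_{M_n}/2\to\beta\in(0,\infty)$. Let $u_n$ be optimal for $(\alpha_n,M_n)$, with state $\rho_n$. Then $J_{\alpha_n}(u_n)\to\Phi(\beta)$. Every subsequence has a further subsequence with the following properties.
\begin{enumerate}[\rm(a)]
\item There are $k\in\Nb(\beta)$, distinct points $P_1,\dots,P_k$ and numbers $a_j>0$ that realize $F_k$, such that
\[
\frac{u_n^2}{e_{M_n}}\rightharpoonup\sum_{j=1}^k\delta_{P_j},\qquad hu_n\rho_n\rightharpoonup\sum_{j=1}^ka_j\delta_{P_j}\quad\text{as measures},
\]
and $\rho_n(T)\to\bar\rho(T)+\sum_ja_jg_{P_j}$ strongly in $L^2(\Omega)$.
\item Let $B$ be a ball centered at $P_j$ whose closure contains no other $P_i$, and let $f_n:=u_n^+\chi_B$. For $\varepsilon>0$, let $I_{n,\varepsilon}$ be the set of times $t$ at which $\dist_{L^2}(f_n(t)^{[M_n]},\Sol)<\varepsilon$. Then
\[
\frac1{e_{M_n}}\int_{I_{n,\varepsilon}}\|f_n(t)\|_2^2\,dt\longrightarrow1.
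\]
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{propR} gives $\limsup J_{\alpha_n}(u_n)\le F_k+\beta k$ for every $k$, hence $\limsup J_{\alpha_n}(u_n)\le\Phi(\beta)$. Since $J_{\alpha_n}(u_n)\le J_{\alpha_n}(0)=F_0$, Theorem \ref{thmQ} applies to any subsequence. Let $k$, $P_j$ and $a_j$ be given by that theorem. We may also assume that $u_n^2/e_{M_n}$ converges to a measure $\pi$. By \eqref{lower}, $\pi\ge\sum_j\delta_{P_j}$. Therefore
\begin{align*}
\Phi(\beta)&\ge\frac12\limsup_{n\to\infty}\|\rho_n(T)-\rho^d\|_2^2+\beta\pi(\overline{\omega_T})\\
&\ge\frac12\Big\|\bar\rho(T)+\sum_{j=1}^ka_jg_{P_j}-\rho^d\Big\|_2^2+\beta k\ \ge\ F_k+\beta k\ \ge\ \Phi(\beta).
\end{align*}
All these inequalities are equalities. So $k\in\Nb(\beta)$, the sources realize $F_k$, and $\pi=\sum_j\delta_{P_j}$. The norms $\|\rho_n(T)-\rho^d\|_2$ converge to the norm of the weak limit, so the convergence is strong. This proves (a) and the convergence of the values.

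For (b), \eqref{lower} and (a) show that $\|f_n\|_2^2/e_{M_n}\to1$. By \eqref{scale} and \eqref{stab},
\[
\frac1{\gamma\log M_n}\int_0^T\lambda(f_n(t))\,dt\le\frac{\|f_n\|_2^2}{e_{M_n}}-\frac{c_\varepsilon}{e_{M_n}}\int_{(0,T)\setminus I_{n,\varepsilon}}\|f_n(t)\|_2^2\,dt.
\]
By \eqref{lower}, the lower limit of the left-hand side is at least $1$. So the last term tends to zero.
\end{proof}

\begin{remark}
By Proposition \ref{propS}, the $L^2$ norms of the elements of $\Sol$ lie between two positive constants. So for small $\varepsilon$, part (b) and \eqref{scale} give $|I_{n,\varepsilon}|\asymp M_n^{-1}\log M_n$. Up to a vanishing fraction of its cost, a burst therefore has height of order $M$, width of order $M^{-1/(2s)}$ and total duration of order $M^{-1}\log M$. Its rescaled profile is close to $\min(1,\psi^2)$ with $\psi$ as in \eqref{soliton}. We do not claim that this profile is unique up to translations.
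\end{remark}

\section{Uniqueness and nonuniqueness of optimal controls}\label{sec5}
The next two lemmas hold for all $N$ and $s$.

\begin{lemma}\label{lemgap}
There are $\eta>0$ and $\alpha_0>1$, with $\eta\log\alpha_0>|Q|$, such that the following holds for $\alpha\ge\alpha_0$. For $M=1$ there is a unique optimal control $u_\alpha$, and $\|u_\alpha\|_\infty\le C/\alpha$. If $u$ is optimal for some $M\ge1$ and
\begin{equation}\label{gap}
\int_Q(u^+)^{\gamma+1}\le\eta\log\alpha,
\end{equation}
then $u=u_\alpha$.
\end{lemma}
\begin{proof}
Put $r:=\gamma+1$ and $\eta:=1/(4C_1r^\gamma)$. Let $u$ be optimal and satisfy \eqref{gap}. By \eqref{jensen}, \eqref{energy} and \eqref{keller},
\[
\|U_u(t,\sigma)\|_{2r\to2r}\le\|U_{ru}(t,\sigma)\|_{2\to2}^{1/r}\le\exp(C_1r^\gamma\eta\log\alpha)=\alpha^{1/4},
\]
and the same bound holds for $U_u(t,\sigma)^*$. Hence $\|\rho(t)\|_{2r}\le C\alpha^{1/4}$ and $\|q(t)\|_{2r}\le C\alpha^{1/2}$. Since $m\le0$, \eqref{proj} gives $|u|\le|\rho q|/\alpha$, so that $\|u(t)\|_r\le C\alpha^{-1/4}$.

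The bound $\|e^{-tA}\|_{r\to\infty}\le Ct^{-\gamma/r}$ is integrable in time. Duhamel's formula therefore gives $\|\rho\|_\infty\le\|\rho^0\|_\infty+C\alpha^{-1/4}\|\rho\|_\infty$, and there is a similar inequality for $q$. For large $\alpha$ we conclude that $\|\rho\|_\infty+\|q\|_\infty\le C$. Thus $\|u\|_\infty\le C/\alpha<1$ and $u=\max(m,-\rho q/\alpha)$ in $\omega_T$.

Let $u_1,u_2$ be two such controls, possibly for different values of $M$. From $\rho_1-\rho_2=\Gamma_{u_1}((u_1-u_2)\rho_2)$ and the corresponding formula for $q_1-q_2$, whose final datum is $\rho_1(T)-\rho_2(T)$, we get
\[
\|\rho_1-\rho_2\|_\infty+\|q_1-q_2\|_\infty\le C\|u_1-u_2\|_\infty.
\]
Hence $\|u_1-u_2\|_\infty\le C\alpha^{-1}\|u_1-u_2\|_\infty$, and $u_1=u_2$ for large $\alpha$. Finally, every $u\in\U_1$ satisfies \eqref{gap} once $\eta\log\alpha>|Q|$.
\end{proof}

\begin{lemma}\label{lemcont}
Fix $\alpha>0$, let $M_n\to M$ in $[1,\infty)$, and let $u_n$ be optimal for $(\alpha,M_n)$. Then a subsequence converges, in every $L^r$ with $r<\infty$, to an optimal control for $(\alpha,M)$.
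\end{lemma}
\begin{proof}
Along a subsequence, $u_n\rightharpoonup u\in\U_M$ in $L^2$. For $v\in\U_M$, the controls $\min(v,M_n)\in\U_{M_n}$ converge uniformly to $v$. By Proposition \ref{propMKW},
\[
J_\alpha(u)\le\liminf J_\alpha(u_n)\le\limsup J_\alpha(u_n)\le J_\alpha(v).
\]
So $u$ is optimal, and the choice $v=u$ gives $J_\alpha(u_n)\to J_\alpha(u)$. Both terms of $J_\alpha$ are lower semicontinuous along this sequence, hence $\|u_n\|_2\to\|u\|_2$. The convergence is thus strong in $L^2$, and in $L^r$ because the sequence is bounded in $L^\infty$.
\end{proof}

Let $M_\alpha\in[1,\infty]$ be the infimum of those $M\ge1$ for which \eqref{pb} has more than one optimal control. We also set
\begin{equation}\label{Lambda}
\Lambda:=\sup_{(x,t)\in\omega_T}\frac{\bar q^-(x,t)^2}{p_\Omega(2(T-t),x,x)}=\sup_{P\in\omega_T}\frac{\big((\rho^d-\bar\rho(T),g_P)^+\big)^2}{\|g_P\|_2^2}<\infty.
\end{equation}
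For $N>2s$ let
\[
M(\alpha,\beta):=\Big(\frac{N\kappa}{2(N-2s)\beta}\,\alpha\log\alpha\Big)^{2s/(N-2s)}.
\]
A direct computation shows that $\alpha e_{M(\alpha,\beta)}/2\to\beta$ as $\alpha\to\infty$, locally uniformly in $\beta>0$.

\begin{theorem}[\bf The first loss of uniqueness]\label{thmU}
Assume \eqref{data}.
\begin{enumerate}[\rm(a)]
\item If $N\le2s$ and $\alpha$ is large, then $u_\alpha$ is the only optimal control for every $M\ge1$.
\item Let $N>2s$ and $\Lambda>0$. For large $\alpha$ we have $M_\alpha<\infty$, the control $u_\alpha$ is the only optimal control for $1\le M<M_\alpha$, and there are at least two optimal controls for $M=M_\alpha$. Moreover $M_\alpha/M(\alpha,\Lambda/2)\to1$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
An optimal control satisfies $\|u\|_2^2\le2J_\alpha(0)/\alpha\le C/\alpha$. If $\gamma\le1$, it follows that $\int(u^+)^{\gamma+1}\le|Q|+C/\alpha$, and Lemma \ref{lemgap} gives (a). We prove (b) in three steps.

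\textbf{Step 1.} Let $\alpha\ge\alpha_0$, and let $M'$ be the supremum of those $M\ge1$ for which $u_\alpha$ is the only optimal control. The sets $\U_M$ increase with $M$, so $u_\alpha$ is the only optimal control for all $1\le M<M'$.

Suppose that $M'<\infty$. Then $u_\alpha$ is optimal for $M'$, by definition if $M'=1$ and by Lemma \ref{lemcont} otherwise. For $M_n\downarrow M'$ with $M_n>M'$ there are optimal controls $u_n\ne u_\alpha$, and they violate \eqref{gap}. Lemma \ref{lemcont} provides an optimal control $u$ for $M'$ with $\int(u^+)^{\gamma+1}\ge\eta\log\alpha>|Q|$. Hence $u\ne u_\alpha$. So $M'=M_\alpha$ in all cases, and the infimum is attained when it is finite.

\textbf{Step 2.} Let $R:=\rho^d-\bar\rho(T)$. Since $(g_P,g_{P'})\ge0$, we have for $a_j\ge0$
\[
\frac12\|R\|_2^2-\frac12\Big\|R-\sum_{j=1}^ka_jg_{P_j}\Big\|_2^2\le\sum_{j=1}^k\Big(a_j(R,g_{P_j})-\frac{a_j^2}2\|g_{P_j}\|_2^2\Big)\le\frac{k\Lambda}2.
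\]
For $k=1$ the supremum of the left-hand side is $\Lambda/2$. Thus $F_0-F_k\le k\Lambda/2$ and $F_0-F_1=\Lambda/2$. It follows that $\Nb(\beta)=\{0\}$ for $\beta>\Lambda/2$, and that $\Phi(\beta)<F_0$ for $0<\beta<\Lambda/2$.

\textbf{Step 3.} Take $M=M(\alpha,\beta)$ and let $\alpha\to\infty$. If $\beta>\Lambda/2$, Theorem \ref{thmL} shows that any choice of optimal controls $u$ satisfies $\|u\|_2^2=o(e_M)$. Then
\[
\int_Q(u^+)^{\gamma+1}\le M^{\gamma-1}\|u\|_2^2=o(\log\alpha).
\]
By Lemma \ref{lemgap} and Step 1, $M_\alpha\ge M(\alpha,\beta)$ for large $\alpha$.

If $\beta<\Lambda/2$, then $\min_{\U_M}J_\alpha\to\Phi(\beta)<F_0$, whereas $J_\alpha(u_\alpha)\to F_0$. So $u_\alpha$ is not optimal for large $\alpha$, and $M_\alpha\le M(\alpha,\beta)$. It remains to let $\beta$ tend to $\Lambda/2$ from both sides.
\end{proof}

We call $\beta_0>0$ a \emph{transition value} if $\Nb(\beta_0)$ has more than one element. By Step 2 above, $\Lambda/2$ is the largest one when $\Lambda>0$.

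\begin{theorem}[\bf Further losses of uniqueness]\label{thmC}
Assume \eqref{data} and $N>2s$.
\begin{enumerate}[\rm(a)]
\item Let $\beta_0$ be a transition value and $0<\varepsilon<1/2$. For all large $\alpha$ there is $M$ with $|M/M(\alpha,\beta_0)-1|\le\varepsilon$ for which \eqref{pb} has two optimal controls $u,u'$ such that $\|u\|_2^2/e_M$ and $\|u'\|_2^2/e_M$ lie within $\varepsilon$ of two different integers.
\item If $\rho^d=\bar\rho(T)+f$ with $0\le f\in C_c(\omega)$ and $f\not\equiv0$, then there are infinitely many transition values.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $0<\beta_-<\beta_0<\beta_+$ so close to each other that $|M/M(\alpha,\beta_0)-1|\le\varepsilon$ on the interval $I_\alpha:=[M(\alpha,\beta_+),M(\alpha,\beta_-)]$. If $\beta<\beta'$, $k\in\Nb(\beta)$ and $k'\in\Nb(\beta')$, then adding the two minimality inequalities gives $k\ge k'$. Hence
\[
\min\Nb(\beta_-)\ge\max\Nb(\beta_0)>\min\Nb(\beta_0)\ge\max\Nb(\beta_+).
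\]
For $0\le k\le F_0/\beta_-$, let $Z_k$ be the set of those $M\in I_\alpha$ for which some optimal control satisfies $\big|\|u\|_2^2/e_M-k\big|\le\varepsilon$. These sets are closed by Lemma \ref{lemcont}. They cover $I_\alpha$ for large $\alpha$, since a sequence of uncovered points would contradict Theorem \ref{thmL}(a). The same theorem, applied at the two endpoints of $I_\alpha$, shows that $Z_k$ is nonempty for at least two values of $k$. An interval is not a finite disjoint union of two or more nonempty closed sets. So two of the sets $Z_k$ meet, which proves (a).

(b) For $0<\tau<T$, the function $e^{-\tau A}f=\int_\omega f(y)h(y)g_{(y,T-\tau)}\,dy$ is an $L^2$ limit of Riemann sums with nonnegative coefficients, and it tends to $f$ as $\tau\to0$. Hence $\inf_kF_k=0$.

Suppose that some interval $(0,\beta_1)$ contains no transition value. The unique element $k$ of $\Nb(\beta)$ is then locally constant, hence constant, on this interval. Letting $\beta\to0$ gives $F_k=0$. By Theorem \ref{thmL}(a) the infimum $F_k$ is attained, so $f=\sum_{j=1}^ka_jg_{P_j}$. By Lemma \ref{lemg}, this sum is either zero or positive a.e. in $\Omega$. This is impossible, because $f$ is nonzero and has compact support.
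\end{proof}

\begin{remark}
The sign of $\rho^0$ and the fixed lower bound $m$ give the mass bound \eqref{massb}, which prevents a very strong source from being created and then cancelled. Our results do not cover initial states that change sign, or lower bounds that tend to $-\infty$ with $M$.
\end{remark}

\end{document}
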